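# A simple proof that the relative robust shortest path problem with interval data is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zieliński proved that the decision version of the relative robust shortest path problem with interval data is NP-complete, even for planar acyclic digraphs in which every node has degree three. We prove this by a single reduction from PARTITION, whose verification only compares a path with two fixed paths. All intervals in the reduction have lower bound zero. Without the planarity and degree restrictions, the same argument gives strong NP-completeness.

*Keywords:* Robust optimization; Minmax regret; Shortest path; Interval data; NP-completeness

## 1. Introduction

This paper concerns the shortest path problem in which each arc length is known only to lie in an interval. A path must be chosen before the lengths are revealed. It is judged by the largest amount by which its length can exceed that of a shortest path. Minimizing this amount is the *relative robust*, or *minmax regret*, shortest path problem.

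When the uncertainty is given by a list of scenarios, two scenarios already make the problem NP-hard (Kouvelis and Yu [6], Yu and Yang [7]). In that proof a path divides the numbers of a PARTITION instance between the two scenarios. Zieliński [8] settled the interval case, including planar acyclic digraphs that are regular of degree three. His proof uses PARTITION with a cardinality constraint, represents each number by two gadgets, shows by a case analysis that their choices are consistent, and finally splits the nodes of degree four. Averbakh and Lebedev [1] proved strong NP-hardness without the planarity and degree restrictions.

The simplest earlier proof known to us is that of Kasperski and Zieliński [5] for series-parallel multidigraphs. We describe it from memory; the same calculation appears, for a two-stage variant, in Goerigk et al. [3, Theorem 1]. Given numbers $a_i$ with sum $2b$, a path chooses for each $i$ between arcs with intervals $[0,\frac32a_i]$ and $[a_i,a_i]$, and a bypass caps the shortest length at $b$. The length of the path and its best competitor both depend on these choices. The coefficient $\frac32$ balances the two effects, giving regret $\max\{2b-x/2,\ b+x/2\}$, where $x$ is the sum of the $a_i$ for which the first arc is chosen. A further modification is needed to make the graph regular of degree three without parallel arcs.

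The proof below needs neither the balancing calculation nor the modification. Each arc carries a single number, all candidate paths have the same worst case length, and only two fixed competitors matter. Their overlaps with a candidate are exactly the two parts of a partition. The graph has more arcs than the series-parallel one, but it is planar, acyclic and regular of degree three as built.

Two ideas are borrowed. Dividing the numbers between two opponents comes from [6,7]. Arcs with a prohibitive upper bound, which only a competitor can use, appear in [8]. What we add is a graph in which two disjoint paths play the role of the two scenarios.

## 2. Problem definition

Let $G=(V,A)$ be a digraph with an origin $o$ and a destination $d$. Each arc $e$ has an interval $[\underline l_e,\overline l_e]$ with nonnegative integer bounds. Let $P$ be the set of paths from $o$ to $d$, regarded as sets of arcs. A *scenario* $s$ selects a length $l^s_e$ from each interval. For a function $f$ on the arcs and $X\subseteq A$, write $f(X)=\sum_{e\in X}f_e$. The *degree* of a node counts both entering and leaving arcs.

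**Definition 1.** The *maximum regret*, or maximum robust deviation, of $p\in P$ is
$$Z(p)=\max_{s}\ \max_{r\in P}\ \bigl(l^s(p)-l^s(r)\bigr).$$

The relative robust shortest path problem (RRSPP) asks for a path minimizing $Z$. We need one standard fact, whose proof we include.

**Statement 1** (Karaşan et al. [4])**.** *The maximum in Definition 1 is attained by the scenario $s_p$ that puts the arcs of $p$ at their upper bounds and all other arcs at their lower bounds. Moreover,*
$$Z(p)=\max_{r\in P}\ \bigl(\overline l(p\setminus r)-\underline l(r\setminus p)\bigr).$$

**Proof.** Common arcs cancel, so $l^s(p)-l^s(r)\le \overline l(p\setminus r)-\underline l(r\setminus p)$ for all $s$ and $r$. Equality holds for $s=s_p$. □

If every interval has the form $[0,w_e]$, we call $w_e$ the *weight* of $e$. The formula then reads
$$Z(p)=\max_{r\in P}w(p\setminus r)=w(p)-\min_{r\in P}w(p\cap r).\tag{1}$$

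## 3. The complexity of RRSPP

The decision version, Decision-RRSPP, is the following problem.

INPUT: A digraph with origin, destination and intervals as in Section 2, and an integer $D\ge0$.

QUESTION: Does some $p\in P$ satisfy $Z(p)\le D$?

We reduce from PARTITION, which is NP-complete [2].

INPUT: Positive integers $a_1,\dots,a_q$ and $b$ with $a_1+\dots+a_q=2b$.

QUESTION: Does some $I\subseteq\{1,\dots,q\}$ satisfy $\sum_{i\in I}a_i=b$?

**Theorem 1.** *Decision-RRSPP is NP-complete. It remains so for planar acyclic digraphs without parallel arcs in which every node has degree exactly three, even if all lower bounds are zero.*

**Proof.** By Statement 1, one shortest path computation in $s_p$ evaluates $Z(p)$. Hence the problem is in NP.

Given an instance of PARTITION, put $D=(q+2)b$ and $M=D+1$. All lower bounds are zero, so we specify only weights. For $i=1,\dots,q$, take a hexagon with top and bottom sides
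$$h_i\to t_i\to t_i'\to h_i'\qquad\text{and}\qquad h_i\to u_i\to u_i'\to h_i'.$$
The three arcs of each side have weights $0,a_i,0$. Place the hexagons in a row between $o$ and $d$. For $i=0,\dots,q$, add

- a *middle link* $(h_i',h_{i+1})$ of weight $b$;
- two *outer links* $(t_i',t_{i+1})$ and $(u_i',u_{i+1})$ of weight $M$.

Here $t_0'=h_0'=u_0'=o$ and $t_{q+1}=h_{q+1}=u_{q+1}=d$.

```
      M         a1             M            a2          M
+-----------t1------t1'-----------------t2------t2'------------+
|   b      /           \       b       /           \      b    |
o--------h1             h1'----------h2             h2'--------d
|          \           /               \           /           |
+-----------u1------u1'-----------------u2------u2'------------+
      M         a1             M            a2          M
```

*Fig. 1. The graph for $q=2$. Arcs run from left to right. Slanted arcs have weight 0.*

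The construction takes polynomial time. The layout in Fig. 1 shows that the graph is planar and acyclic and has no parallel arcs. Each hexagon node meets two hexagon arcs and one link, and $o$ and $d$ meet three links each. Thus all degrees are three.

Let $T$ be the path along the top of the figure and $U$ the path along the bottom. They have no common arc. They are also the only paths in $P$ without a middle link, since in each hexagon $h_i$ can be entered, and $h_i'$ left, only by a middle link.

If $p\in P$ contains an outer link, then $T$ or $U$ avoids that link, and (1) gives $Z(p)\ge M>D$.

Every other $p\in P$ consists of all $q+1$ middle links and one freely chosen side of each hexagon. Let $I$ be the set of indices for which it takes the top side. Whatever $I$ is, $w(p)=(q+1)b+2b=D+b$. By (1), therefore,
$$Z(p)\le D\iff w(p\cap r)\ge b\ \text{ for every } r\in P.$$
Any $r$ with a middle link satisfies this inequality, because it shares that link with $p$. Only $T$ and $U$ remain, and
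$$w(p\cap T)=\sum_{i\in I}a_i,\qquad w(p\cap U)=\sum_{i\notin I}a_i .$$
These sums total $2b$, so both are at least $b$ exactly when both equal $b$. Hence a path with $Z(p)\le D$ exists if and only if the PARTITION instance has a solution. □

Theorem 1 contains Theorems 1 and 2 of [8]. Since $Z$ can be evaluated in polynomial time, an optimal path answers the decision question, and we obtain the following.

**Corollary 1.** *RRSPP is NP-hard, even under all the restrictions of Theorem 1.*

**Remark 1.** With zero lower bounds, the series-parallel digraphs of [5] are an easy case. In such a graph, each $p$ has a competitor that shares with it only the arcs lying on every path of $P$. This follows by induction: concatenate competitors in a series composition, and use the other component in a parallel composition. By (1), $Z(p)$ is then $w(p)$ minus a constant, so a path of least weight is optimal.

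Using more than two fixed competitors also gives the strong NP-hardness first proved in [1].

**Theorem 2.** *Decision-RRSPP is strongly NP-complete for acyclic digraphs (with no restriction on planarity or degrees), even if all lower bounds are zero.*

**Proof.** Given $k\ge2$ and positive integers $a_1,\dots,a_q,b$ with $q=3k$ and $\sum_i a_i=kb$, it is strongly NP-complete to decide whether the $a_i$ can be split into $k$ groups of sum $b$. Indeed, this problem includes 3-PARTITION [2].

Repeat the construction with $k$ sides from $h_i$ to $h_i'$ instead of two, and with $D=(q+k)b$ and $M=D+1$. For each $j=1,\dots,k$, outer links join the central arcs of the $j$th sides into a path $T_j\in P$. The size of the graph and all weights are polynomial in $q$ and $b$. As before, $T_1,\dots,T_k$ are arc disjoint and are the only paths without a middle link.

A path with an outer link again has maximum regret above $D$. Any other path $p$ contains all middle links and has weight $(q+1)b+kb=D+b$. So $Z(p)\le D$ if and only if $w(p\cap T_j)\ge b$ for every $j$. Now $w(p\cap T_j)$ is the sum of the $a_i$ for which $p$ takes side $j$. These $k$ sums total $kb$, so all are at least $b$ exactly when all equal $b$. □

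## 4. Conclusions

When all lower bounds are zero, a path of given weight has small maximum regret exactly when it has a large overlap with every other path. Making two disjoint paths compete for this overlap encodes PARTITION in a planar acyclic digraph that is regular of degree three. With more paths it encodes 3-PARTITION, but planarity is lost. For planar graphs our argument, like that of [8], gives NP-hardness only in the ordinary sense.
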